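# Scalable Stability and Submodularity in Higher Order Consensus with Periodic Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leader-follower consensus of order $m\ge 2$ with stochastic disturbances, in networks whose weighted degree is at most a known constant $d$. For $m\geq 3$, constant gains and a fixed number of leaders cannot keep a growing undirected network stable. We show that this obstruction disappears when all nodes apply the same periodic gains, exactly and synchronously. No controller memory and no further measurements or messages are needed. For each $m$ and $d$, we construct gains that stabilize every directed network in which each node has a path to a leader, and under which coherence is supermodular on such leader sets. A second set of gains does the same for undirected networks, with coherence within any prescribed relative error of $\frac12\operatorname{tr}(Q_S^{-m})$, where $Q_S$ is the grounded Laplacian.

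We prove matching lower bounds, with constants that depend on the gains but not on the network. Periodic gains that stabilize all undirected networks cannot improve on the second design. Periodic gains that stabilize all directed networks cannot improve on the first on networks of degree at most any fixed $d'<d$. Stability in directed networks thus raises the best exponent from $m$ to $2m-1$.

## I. Introduction

In consensus of order $m$, each node is a chain of $m$ integrators and feeds back the differences between its states and those of its neighbors. A few leaders also measure their own absolute states. Performance is measured by the *coherence*, the total steady-state variance of the positions under white noise [2]. Mackin and Patterson [1] computed the coherence of undirected networks for $m=2,3,4$ and showed that selecting the leaders is a submodular optimization problem. They named directed graphs as a topic for further study.

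Their set functions are finite only if every single leader stabilizes the system, and this limits the size of the network. For $m=3$, their stability condition is $a_2a_3\lambda_{\min}(Q_S)>a_1$, where the $a_j$ are the gains. With $n$ nodes and $k$ leaders of bounded weight, $\lambda_{\min}(Q_S)=O(k/n)$, so fixed gains need a number of leaders proportional to $n$. The same *scale fragility* occurs for every $m\geq3$, and in directed networks it begins at $m=2$ [3], [4]. A theory of leader selection for large higher order networks therefore first needs a control law that remains stable in them.

We keep the control law of [1] and only let its $m$ scalar gains vary periodically in time. The gains depend on the order and on a bound $d$ on the weighted degrees. They do not depend on the graph, its size, or the leader set. We prove the following for every $m\ge2$, for networks of degree at most $d$ in which each node has a path to a leader.

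1. One set of periodic gains stabilizes all directed networks. Its coherence is at most a constant times $K_m(S)=\int_0^\infty\|(\sigma I+Q_S)^{-m}\|_F^2\,d\sigma$.
2. A second set stabilizes all undirected networks. Its coherence is $\frac12\operatorname{tr}(Q_S^{-m})$, up to any relative error fixed in advance.
3. Both bounds are optimal among periodic gains with the same stability guarantee, up to constants that depend on the gains. In the directed case, the lower bound is for networks of degree at most any fixed $d'<d$. For undirected networks, we also give a lower bound for bounded gains that need not be periodic and may be tuned to the network.
4. Under either design, in its class of networks, coherence is non-increasing and supermodular in the leader set. The greedy guarantee therefore holds at every order and size in strongly connected directed networks.

The designs assume identical agents, a fixed graph, a common clock, and exact values of the gains. We do not claim robustness to errors in these that is uniform in $n$.

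*Related work.* For first order systems, supermodularity of coherence in undirected networks is proved in [6], [7]. Supermodularity of other first order measures, including on directed graphs, is proved in [8], [9]. Expansions in walks are a standard route to such results [8], [10]. Our contribution here is to find gains for which the coefficients of the expansion are non-negative.

The closest approach to scale fragility is the serial consensus of Hansson and Tegling [5], whose closed loop is a product of first order consensus systems. Its feedback contains products of Laplacians, so it needs information from nodes several hops away. We take the target polynomial of our directed design from that work and realize it with one-hop measurements. The target of our undirected design is the classical Schwarz form [17].

It is well known that periodic feedback can do more than time-invariant feedback [12]–[14]. Our change of variables and averaging step come from vibrational control [11], which has been applied to networks in [15]. Oscillatory inputs are used in [16] to approximate couplings between non-adjacent nodes. Averaging by itself gives a frequency that depends on the network, because the stability margin vanishes as the network grows. We obtain one frequency for all networks by canceling the averaging error exactly, to a prescribed order in the Laplacian eigenvalue.

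Section II gives the model. Section III constructs the gains and analyzes stability and coherence, and Section IV proves the lower bounds. Section V treats submodularity. Examples and concluding remarks follow in Sections VI and VII. The lemmas are proved in the appendix.

## II. System Model

The network has a set $V$ of $n$ nodes and weights $w_{ij}\geq0$ for $i\ne j$. There is an edge from $i$ to $j$, meaning that $i$ measures its states relative to those of $j$, when $w_{ij}>0$. The network is undirected if $w_{ij}=w_{ji}$. The Laplacian has entries $L_{ij}=-w_{ij}$ and $L_{ii}=\sum_j w_{ij}$. Each node has a weight $\kappa_i>0$ for absolute information. For a leader set $S$, let
$$Q_S=L+\operatorname{diag}(\kappa_i\mathbf 1_{i\in S}).$$
Fix $m\geq2$. The state vectors $x_1,\dots,x_m\in\mathbb R^n$ start at zero and obey
$$\dot x_j=x_{j+1}\quad(j<m),\qquad \dot x_m=-\sum_{j=1}^m a_j(t)\,Q_Sx_j+\mu, \tag{1}$$
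where $\mu$ is standard white noise and the gains $a_j$ are real, bounded, and measurable. Constant gains give the model of [1]. The coherence is
$$H_m(S)=\liminf_{t\to\infty}\frac1t\int_0^t\sum_{i\in V}\operatorname{var}\big(x_1^i(s)\big)\,ds .$$

The network has *degree at most $d$* if $L_{ii}+\kappa_i\le d$ for all $i$. We assume this throughout. The set $S$ is *admissible* if every node has a directed path to $S$. Otherwise $Q_S$ is singular and no gains stabilize (1). The matrix
$$P_S=I-Q_S/d$$
is non-negative, with row sums at most one. For admissible $S$ its spectral radius is less than one, so the eigenvalues of $Q_S$ lie in the disk
$$\mathbb D=\{\lambda:|\lambda-d|<d\}=\{\lambda:|\lambda|^2<2d\operatorname{Re}\lambda\}.$$

Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Let $\Phi(t,s,\lambda)$ be the transition matrix of
$$\dot\xi=\big(J-\lambda e_ma(t)^T\big)\xi, \tag{2}$$
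and let $g(t,s,\lambda)=e_1^T\Phi(t,s,\lambda)e_m$. These are entire functions of $\lambda$. Substituting $Q_S$ for $\lambda$ in each entry of $\Phi$ gives the transition matrix of (1).

Suppose the gains have period $T$. The *multipliers* at $\lambda$ are the eigenvalues of $\Phi(T,0,\lambda)$. Triangularizing $Q_S$ shows that (1) is exponentially stable exactly when the multipliers at all eigenvalues of $Q_S$ have modulus less than one. In that case,
$$H_m(S)=\frac1T\int_0^T\!\!\int_s^\infty\|g(t,s,Q_S)\|_F^2\,dt\,ds. \tag{3}$$

**Definition 1.** Periodic gains are *D-scalable* if (1) is exponentially stable for every directed network of degree at most $d$ and every admissible $S$. They are *U-scalable* if this holds for every undirected such network.

The positive constants $c,C$ may change from line to line, and never depend on the network or on $S$. We write $A\asymp B$ if $cB\le A\le CB$.

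For admissible $S$ and integers $l,l'\ge0$, define
$$K_m(S)=\int_0^\infty\|(\sigma I+Q_S)^{-m}\|_F^2\,d\sigma,\qquad W_{ll'}(S)=\operatorname{tr}\big(P_S^l(P_S^{l'})^T\big).$$
Then $0\le W_{ll'}\le n$. For undirected networks, $K_m(S)=\operatorname{tr}(Q_S^{-(2m-1)})/(2m-1)$. In general, the binomial series for $((\sigma+d)I-dP_S)^{-m}$ gives
$$K_m(S)=\sum_{l,l'\geq0}r_{ll'}W_{ll'}(S),\qquad r_{ll'}=\frac{\binom{l+m-1}{m-1}\binom{l'+m-1}{m-1}}{d^{2m-1}(l+l'+2m-1)}\asymp\frac{\big((l+1)(l'+1)\big)^{m-1}}{l+l'+1}. \tag{4}$$

## III. Stability and Coherence with Periodic Gains

### A. Construction of the Gains

With constant gains, every non-leading coefficient of the characteristic polynomial of (2) is proportional to $\lambda$. The first lemma shows that periodic gains can also produce higher powers of $\lambda$, in every such coefficient except the trace.

**Lemma 1.** *Let $\pi(\sigma,\lambda)=\sigma^m+\sum_{j=1}^m\pi_j(\lambda)\sigma^{j-1}$, where the $\pi_j$ are real polynomials with $\pi_j(0)=0$ and $\pi_m(\lambda)=\alpha\lambda$. Let $R>0$, $0<\delta<1$, and let $N\geq1$ be an integer. There are gains, all real trigonometric polynomials with a common period $T<\delta$, such that for $|\lambda|\le R$,*
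$$\Phi(t,s,\lambda)=Z(t,\lambda)\,e^{(t-s)F(\lambda)}Z(s,\lambda)^{-1},\qquad F(\lambda)=J-e_mp(\lambda)^T .$$
*Here $Z$ is smooth and $T$-periodic in $t$. Both $Z$ and $p$ are holomorphic in $\lambda$ and real for real $\lambda$, and*
$$\|Z(t,\lambda)-I\|\le\delta,\qquad |p_j(\lambda)-\pi_j(\lambda)|\le\delta|\lambda|^N .$$

We apply the lemma in two ways. Define polynomials by $U_0=1$, $U_1=\sigma$, and $U_{j+1}=\sigma U_j+\lambda U_{j-1}$.

- The *undirected gains* are those obtained from $\pi=U_m+\lambda U_{m-1}$, $N=m$, and $R=3d$.
- The *directed gains* are those obtained from $\pi=\prod_{j=1}^m(\sigma+j\lambda)$, $N=m+1$, and $R=(4m+5)d$.

In both cases, $\delta$ is taken sufficiently small in terms of $m$ and $d$. We write $o(1)$ for a function that is holomorphic on $|\lambda|\le R$, or on $|\lambda|,|\lambda'|\le R$, is real for real arguments, and tends to zero uniformly as $\delta\to0$. Thus $p_j=\pi_j+\lambda^No(1)$. We also write
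$$\mathcal L(\lambda,\lambda')=-F(\lambda)\otimes I-I\otimes F(\lambda').$$

### B. Stability Analysis

The multipliers at $\lambda$ lie inside the unit circle exactly when $F(\lambda)$ is Hurwitz.

#### 1) Undirected Networks

**Theorem 1.** *The undirected gains are U-scalable.*

The proof uses the following properties of the target polynomial.

**Lemma 2.** *Let $F_0(\lambda)$ be the companion matrix of $U_m+\lambda U_{m-1}$, and let $\mathcal L_0=-F_0\otimes I-I\otimes F_0$. Then $F_0(\lambda)$ is Hurwitz for $\lambda>0$, the matrix $\lambda^m\mathcal L_0(\lambda)^{-1}$ is a polynomial in $\lambda$, and*
$$(e_1\otimes e_1)^T\mathcal L_0(\lambda)^{-1}(e_m\otimes e_m)=\tfrac12\lambda^{-m}.$$

*Proof of Theorem 1.* By Lemma 1, $\mathcal L(\lambda,\lambda)=\mathcal L_0(\lambda)+\lambda^mo(1)$. By Lemma 2, this equals $\mathcal L_0(\lambda)(I+o(1))$. It is therefore invertible for $\lambda\neq0$, and
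$$\lambda^m\mathcal L(\lambda,\lambda)^{-1}=\lambda^m\mathcal L_0(\lambda)^{-1}+o(1). \tag{5}$$
Fix $\lambda\in(0,2d)$. The same argument gives invertibility when $F(\lambda)$ is replaced by any matrix on the segment from $F_0(\lambda)$ to $F(\lambda)$. These matrices are real, so an eigenvalue on the imaginary axis would make $\mathcal L$ singular. Since $F_0(\lambda)$ is Hurwitz, so is $F(\lambda)$. ∎

#### 2) Directed Networks

**Theorem 2.** *The directed gains are D-scalable.*

*Proof.* Since $N=m+1$, the coefficients of the monic polynomial $x\mapsto\lambda^{-m}\det(\lambda xI-F(\lambda))$ differ from those of $\prod_j(x+j)$ by $\lambda\,o(1)$. Simple roots depend holomorphically on the coefficients, and simple real roots stay real under small real perturbations. Hence the eigenvalues of $F(\lambda)$ are $-\varphi_1(\lambda),\dots,-\varphi_m(\lambda)$, where
$$\varphi_j(\lambda)=j\lambda+\lambda^2o(1). \tag{6}$$
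On $\mathbb D$ we have $|\lambda|^2<2d\operatorname{Re}\lambda$, so $\operatorname{Re}\varphi_j(\lambda)>0$. ∎

The proof uses only the location of the spectrum. The same gains therefore stabilize a network with negative weights whenever the eigenvalues of $Q_S$ lie in $\mathbb D$.

### C. Coherence Analysis

When (2) is stable at $\lambda$ and $\lambda'$, define
$$h(\lambda,\lambda')=\frac1T\int_0^T\!\!\int_s^\infty g(t,s,\lambda)\,g(t,s,\lambda')\,dt\,ds .$$

**Lemma 3.** *For either set of gains, if $|\lambda|,|\lambda'|\le R$ and both $F(\lambda)$ and $F(\lambda')$ are Hurwitz, then*
$$h(\lambda,\lambda')=\big(e_1\otimes e_1+o(1)\big)^T\mathcal L(\lambda,\lambda')^{-1}\big(e_m\otimes e_m+o(1)\big)+o(1).$$

#### 1) Undirected Networks

**Theorem 3.** *Let $\eta>0$, and use the undirected gains with $\delta$ small in terms of $m,d,\eta$. For every undirected network of degree at most $d$ and every admissible $S$,*
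$$\frac{1-\eta}{2}\operatorname{tr}(Q_S^{-m})\le H_m(S)\le\frac{1+\eta}{2}\operatorname{tr}(Q_S^{-m}).$$

*Proof.* Lemmas 2 and 3 and (5) give, for $\lambda\in(0,2d)$,
$$h(\lambda,\lambda)=\frac{1+E(\lambda)}{2\lambda^m},\qquad E=o(1). \tag{7}$$
Diagonalizing $Q_S$ in (3) gives $H_m(S)=\sum_ih(\lambda_i,\lambda_i)$, where the sum is over the eigenvalues of $Q_S$. ∎

This continues to all orders the expressions $\frac12\operatorname{tr}(Q_S^{-1})$ and $\frac12\operatorname{tr}(Q_S^{-2})$ that hold for unit gains at orders one and two [1], [7].

#### 2) Directed Networks

Here $Q_S$ need not be normal, so we need $h$ as a function of two variables. Put $z=1-\lambda/d$ and $z'=1-\lambda'/d$. For the directed gains, $g$ decays exponentially in $t-s$, uniformly on compact subsets of $\mathbb D$. Hence $h$ has an expansion
$$h=\sum_{l,l'\ge0}h_{ll'}z^lz'^{\,l'},\qquad |z|,|z'|<1.$$
Write $g(t,s,Q_S)$ as the Cauchy integral of $g(t,s,d(1-z))(zI-P_S)^{-1}$ over a circle of radius less than one that encloses the spectrum of $P_S$. Substituting this twice in (3) gives
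$$H_m(S)=\sum_{l,l'\geq0}h_{ll'}W_{ll'}(S). \tag{8}$$

**Theorem 4.** *With the directed gains, $H_m(S)\le CK_m(S)$ for every directed network of degree at most $d$ and every admissible $S$.*

This theorem and the submodularity result for directed networks both rest on the next lemma.

**Lemma 4.** *For the directed gains, $0\le h_{ll'}\le C(1+\min(l,l'))^{2m-3}$.*

*Proof of Theorem 4.* If $l\le l'$, then (4) gives $r_{ll'}\ge c(l+1)^{m-1}(l'+1)^{m-2}\ge c(l+1)^{2m-3}$. The case $l'\le l$ is symmetric. Thus $h_{ll'}\le Cr_{ll'}$. Since $W_{ll'}\geq0$, we may compare (8) with (4) term by term. ∎

## IV. Limits on Coherence

### A. Periodic Gains

**Theorem 5.** *Fix bounded measurable periodic gains.*

*(a) If they are U-scalable, there is $c>0$ such that $H_m(S)\ge c\operatorname{tr}(Q_S^{-m})$ for every undirected network of degree at most $d$ and every admissible $S$.*

*(b) If they are D-scalable and $d'<d$, there is $c>0$ such that $H_m(S)\ge cK_m(S)$ for every directed network of degree at most $d'$ and every admissible $S$.*

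By (b), gains that stabilize all directed networks incur coherence of order at least $\operatorname{tr}(Q_S^{-(2m-1)})$ even on undirected networks of degree at most $d'$. Two designs are therefore necessary.

For $0\le s\le T$ and $s\le t\le s+T$, let $M=\Phi(s+T,s,\lambda)$ and
$$Y(\zeta,\lambda)=\sum_{j\ge0}g(t+jT,s,\lambda)\zeta^j=e_1^T\Phi(t,s,\lambda)(I-\zeta M)^{-1}e_m=\frac{\nu(\zeta,\lambda)}{\chi(\zeta,\lambda)} .$$
Here $\chi=\det(I-\zeta M)$ does not depend on $s$ or $t$. The function $\nu$ is entire, and is bounded on compact sets uniformly in $s,t$. At $\lambda=0$ we have $\chi=(1-\zeta)^m$ and $g(t,s,0)=(t-s)^{m-1}/(m-1)!$. It follows that
$$\nu(1,0)=T^{m-1}. \tag{9}$$

The proof needs two lemmas on the behavior near $\lambda=0$.

**Lemma 5.** *For U-scalable gains, every multiplier is $1+O(\lambda^{1/2})$ as $\lambda\downarrow0$. For D-scalable gains, there are $c_1,\dots,c_m>0$ such that, near $\sigma=\lambda=0$,*
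$$\chi(1-\sigma,\lambda)=\prod_{j=1}^m(\sigma+c_j\lambda)+O\big((|\sigma|+|\lambda|)^{m+1}\big).$$

**Lemma 6.** *For D-scalable gains and $d'<d$, there are $\sigma_0\in(0,1)$ and $b,C>0$, independent of $s,t$, such that for $0<\sigma\le\sigma_0$ and $|\lambda-d'|<d'$,*
$$Y(1-\sigma,\lambda)=\frac{T^{m-1}}{\prod_j(\sigma+c_j\lambda)}+\sum_{l\geq0}E_l(\sigma)\Big(1-\frac\lambda{d'}\Big)^l,\qquad |E_l(\sigma)|\le C(l+1)^{m-3/2}e^{-b\sigma(l+1)} .$$

*Proof of Theorem 5.* The absolute row sums of $Q_S$ are at most $2d$. The Peano–Baker series thus shows that each diagonal entry of $g(t,s,Q_S)$ is $(t-s)^{m-1}/(m-1)!+O((t-s)^m)$ as $t\downarrow s$, uniformly in $s$ and in the network. By (3),
$$H_m(S)\geq cn. \tag{10}$$

(a) Let $\lambda>0$ be small, let $\rho_1,\dots,\rho_m$ be the multipliers, and take $\zeta=\bar\rho_1$. By Lemma 5,
$$|\chi(\zeta,\lambda)|=\prod_j|1-\zeta\rho_j|\le C(1-|\zeta|^2)\lambda^{(m-1)/2}.$$
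By (9), $|\nu(\zeta,\lambda)|\geq c$. Liouville's formula gives $|\zeta|\ge|\det M|=\exp(-\lambda\int_0^Ta_m)$, so $1-|\zeta|^2\le C\lambda$. By the Cauchy–Schwarz inequality,
$$\sum_{j\geq0}g(t+jT,s,\lambda)^2\ge(1-|\zeta|^2)\,|Y(\zeta,\lambda)|^2\ge\frac{c}{(1-|\zeta|^2)\lambda^{m-1}}\geq c\lambda^{-m}.$$
Integrating over $s$ and $t$ gives $h(\lambda,\lambda)\ge c\lambda^{-m}$ for $\lambda$ below some $\lambda_0$. The other eigenvalues contribute at most $n\lambda_0^{-m}$ to $\operatorname{tr}(Q_S^{-m})$, and (10) covers them.

(b) In this part, define $P_S$, $W_{ll'}$, and $r_{ll'}$ with $d'$ in place of $d$. Equation (4) still holds. We substitute $Q_S$ in Lemma 6 and estimate the integral over $\sigma$ of the squared Frobenius norm of each of the three terms.

Hilbert's inequality gives
$$\int_0^{\sigma_0}\|Y(1-\sigma,Q_S)\|_F^2\,d\sigma\le\pi\sum_{j\ge0}\|g(t+jT,s,Q_S)\|_F^2 .$$

The entries of $(\sigma I+Q_S)^{-1}$ are non-negative and non-increasing in $\sigma$, and its row sums are at most $1/\sigma$. With $c_*=\min_jc_j$, we therefore have
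$$\int_0^{\sigma_0}\Big\|\prod_j(\sigma I+c_jQ_S)^{-1}\Big\|_F^2d\sigma\ge c\int_0^{\sigma_0/c_*}\|(\sigma I+Q_S)^{-m}\|_F^2\,d\sigma\geq cK_m(S)-Cn .$$

For the remainder and any $\eta>0$, Lemma 6 and (4) give
$$\int_0^{\sigma_0}\Big\|\sum_lE_l(\sigma)P_S^l\Big\|_F^2d\sigma\le C\sum_{l,l'}\frac{r_{ll'}W_{ll'}(S)}{\sqrt{(l+1)(l'+1)}}\le\eta K_m(S)+C_\eta n .$$
In the last step we used $W_{ll'}\le n$ for the finitely many pairs with $C/\sqrt{(l+1)(l'+1)}>\eta$.

Taking $\eta$ small and combining the three estimates gives
$$K_m(S)\le C\sum_{j\ge0}\|g(t+jT,s,Q_S)\|_F^2+Cn.$$
Integrate over $s$ and $t$, and apply (3) and (10). ∎

For constant gains with $a_1\ne0$, the multipliers differ from one by order $\lambda^{1/m}$. Lemma 5 thus recovers the orders at which scale fragility begins [3], namely $m=3$ for undirected networks and $m=2$ for directed ones.

### B. Arbitrary Bounded Gains

The next bound allows gains that are aperiodic and are chosen with knowledge of the network. It combines a Cramér–Rao inequality with the finite speed at which influence travels. For $B\subseteq V$, let
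$$\operatorname{cap}_S(B)=\min\{\psi^TQ_S\psi:\ \psi\in[0,1]^n,\ \psi=1\text{ on }B\}.$$

**Theorem 6.** *Consider an undirected network of degree at most $d$ and an admissible $S$. Suppose that $|a_j(t)|\le\bar a$ for all $j,t$ and that the covariance of the state stays bounded. There are $c,r_0>0$, depending only on $m,d,\bar a$, with the following property. If the ball $B$ of $r\geq r_0$ hops around a node $v$ contains no leader, then*
$$\liminf_{t\to\infty}\frac1t\int_0^t\operatorname{var}\big(x_1^v(s)\big)\,ds\ \ge\ \frac{c\,r^{2m-2}}{\operatorname{cap}_S(B)} .$$

*Proof.* Let $\psi$ attain the capacity, and let $\Sigma(t)$ be the state covariance. It is positive definite for $t>0$, because state feedback preserves controllability. In an orthonormal eigenbasis of $Q_S$, it splits into $m\times m$ blocks $\Sigma_\lambda$. The Lyapunov differential equation gives
$$\frac{d}{dt}\log\det\Sigma_\lambda=-2\lambda a_m(t)+e_m^T\Sigma_\lambda^{-1}e_m .$$
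Since $\log\det\Sigma_\lambda$ is bounded above, the upper time average of $e_m^T\Sigma_\lambda^{-1}e_m$ over $t\ge1$ is at most $2\bar a\lambda$. Define
$$\mathcal I(s)=(e_m\otimes\psi)^T\Sigma(s)^{-1}(e_m\otimes\psi).$$
Its upper time average is then at most $2\bar a\,\psi^TQ_S\psi$. The noise after time $s$ is independent of the state at time $s$. Hence, for $\tau>0$, the Cauchy–Schwarz inequality gives
$$\operatorname{var}\big(x_1^v(s+\tau)\big)\ge\frac{\big(e_v^Tg(s+\tau,s,Q_S)\psi\big)^2}{\mathcal I(s)}. \tag{11}$$

Write $g(s+\tau,s,\lambda)=\sum_lg_l\lambda^l$, where $g_0=\tau^{m-1}/(m-1)!$. On $|\lambda|=4d$ we have $|g|\le e^{\Lambda\tau}$ with $\Lambda=1+4d\bar a\sqrt m$, so $|g_l|\le e^{\Lambda\tau}(4d)^{-l}$. Since $\psi=1$ on $B$ and $B$ has no leader, $e_v^TQ_S^l\psi=0$ for $1\le l\le r$. For all $l$, we have $|e_v^TQ_S^l\psi|\le(2d)^l$. With $\tau=r/(2\Lambda)$, it follows that
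$$|e_v^Tg(s+\tau,s,Q_S)\psi-g_0|\le e^{r/2}2^{-r}\le1 .$$
For $r\geq r_0$, the numerator in (11) is thus at least $cr^{2m-2}$. Average (11) over $s$ and apply Jensen's inequality to $1/\mathcal I$. ∎

## V. Submodularity and Leader Selection

### A. Background

Every superset of an admissible set is admissible. We say that $H_m$ is *non-increasing and supermodular* if, for all admissible $S\subseteq S'$ and all $v\notin S'$,
$$H_m(S)-H_m(S\cup\{v\})\ \ge\ H_m(S')-H_m(S'\cup\{v\})\ \ge\ 0. \tag{12}$$
In a strongly connected network, every nonempty set is admissible. Following [1], we then set $f_m(\emptyset)=0$ and $f_m(S)=C_m-H_m(S)$ for $S\neq\emptyset$, where $C_m=2\max_vH_m(\{v\})$. The function $f_m$ is *submodular* if the increase obtained by adding a node never grows as the set grows.

### B. Submodularity Analysis

**Theorem 7.** *Use the directed gains in any directed network of degree at most $d$, or the undirected gains in any undirected network of degree at most $d$. Then (12) holds. If the network is strongly connected, then $f_m$ is non-decreasing and submodular on $2^V$.*

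*Proof.* We first show that $H_m$ is a non-negative combination of the functions $W_{ll'}$, with coefficients independent of $S$. For the directed gains, this follows from (8) and Lemma 4.

For the undirected gains, (7) reads $h(\lambda,\lambda)=(1+E)/(2d^m(1-z)^m)$. The function $E$ is small on $|z|\le2$, so the absolute values of its Taylor coefficients in $z$ sum to less than one. The coefficients of $(1+E)/(1-z)$ are the partial sums of those of $1+E$, and so are positive. Hence $h(\lambda,\lambda)=\sum_lh_lz^l$ with $h_l>0$, and $H_m(S)=\sum_lh_lW_{l0}(S)$.

Each $W_{ll'}(S)$ is a sum of products of entries of $P_S$. Making $i$ a leader multiplies the diagonal entry $1-L_{ii}/d$ by $1-\kappa_i/(d-L_{ii})\in[0,1]$ and changes no other entry. Each product therefore has the form $A\prod_{i\in S}\theta_i$, with $A\geq0$ and $\theta_i\in[0,1]$ independent of $S$. Adding $v$ lowers it by $A(1-\theta_v)\prod_{i\in S}\theta_i$, which is non-negative and non-increasing in $S$. This proves (12).

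For $f_m$, only comparisons with the empty set remain. For nonempty $S'$,
$$f_m(\{v\})-f_m(\emptyset)\ge\max_uH_m(\{u\})\ge H_m(S')\geq f_m(S'\cup\{v\})-f_m(S'). \qquad∎$$

### C. Guarantee for Greedy Selection

Let $S_1$ consist of the best single leader. Obtain $S_{j+1}$ from $S_j$ by adding the node that lowers $H_m$ the most. Let $S^*$ minimize $H_m$ among nonempty sets of at most $k$ nodes.

**Theorem 8.** *In the setting of Theorem 7, if the network is strongly connected, then for $1\le j\le n$,*
$$H_m(S_j)-H_m(S^*)\le\Big(1-\frac1k\Big)^{j-1}\big(H_m(S_1)-H_m(S^*)\big).$$

*Proof.* We use the argument of [18]. By (12),
$$H_m(S_j)-H_m(S^*)\le H_m(S_j)-H_m(S_j\cup S^*)\le k\big(H_m(S_j)-H_m(S_{j+1})\big).$$
Rearrange and apply induction on $j$. ∎

## VI. Examples

In both examples, all edge weights and all $\kappa_i$ equal one.

*Grids.* Take the undirected grid of side $\ell$ in dimension $D$, with leaders on its boundary. The matrix $Q_S$ lies between $L_0/D$ and $L_0$, where $L_0$ is the Dirichlet Laplacian of the grid. The eigenvalues of $L_0$ are of order $|j|^2/\ell^2$ for $j\in\{1,\dots,\ell\}^D$. By Theorem 3, the undirected gains give
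$$\frac{H_m(S)}{n}\asymp\begin{cases}\ell^{2m-D},&D<2m,\\ \log\ell,&D=2m,\\ 1,&D>2m.\end{cases}$$
By Theorem 5, no U-scalable gains achieve a smaller order.

Now let $v$ be at distance more than $\ell/4$ from the boundary, and let $r=\lfloor\ell/8\rfloor$. A function that falls linearly from one to zero between distances $r$ and $2r$ from $v$ shows that $\operatorname{cap}_S(B)\le C\ell^{D-2}$. Theorem 6 then gives $H_m(S)/n\geq c\ell^{2m-D}$ for large $\ell$. For $D<2m$, the order is thus optimal among all stabilizing gains with a fixed bound, even those redesigned for each $\ell$.

*The directed path.* Let each node measure only its predecessor, with one leader at the front. Then
$$K_m(S)=\sum_{l=0}^{n-1}\frac{(n-l)\binom{l+m-1}{m-1}^2}{2l+2m-1}\asymp n^{2m-1},$$
so the directed gains give coherence polynomial in $n$. With constant stabilizing gains, coherence is exponential in $n$ already for $m=2$. Indeed, the transfer function $(a_2\sigma+a_1)/(\sigma^2+a_2\sigma+a_1)$ between successive nodes has modulus greater than one at $\sigma=i\omega$ for $0<\omega^2<2a_1$. This is the usual string instability [19].

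## VII. Conclusion

In networks of bounded degree, common periodic gains remove the size limit on higher order leader-follower consensus while keeping the control law memoryless and local. They also make coherence supermodular at every order, in directed as well as undirected networks. On undirected networks, the best exponent of $Q_S^{-1}$ is $m$ for U-scalable gains and $2m-1$ for D-scalable gains.

Our gains solve finitely many equations exactly, and we have not estimated their amplitude or frequency, which may be large. It remains to determine how the allowable network size depends on errors in the gains and clocks, and whether similar results hold for switching graphs.

## VIII. Appendix

### A. Proof of Lemma 1

Increasing $N$ and decreasing $\delta$, we may assume that every $\pi_j$ has degree at most $N$. With $\tau=t/\varepsilon$, we take
$$a_m=\alpha-\frac\beta\varepsilon\sin\tau,\qquad a_j=\sum_{r=0}^{N-1}\theta_{jr}\,r!\Big(\frac2\beta\Big)^r\cos r\tau\quad(j<m).$$
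The period is $T=2\pi\varepsilon$. We choose $\beta>0$ first, and then $\varepsilon>0$ together with $\theta$.

*The averaged system.* In (2), put $y_j=\xi_j$ for $j<m$ and $y_m=e^{\beta\lambda\cos\tau}\xi_m$. Then $\dot y_j=y_{j+1}$ for $j\le m-2$, and
$$\dot y_{m-1}=e^{-\beta\lambda\cos\tau}y_m,\qquad \dot y_m=-\alpha\lambda y_m-\lambda e^{\beta\lambda\cos\tau}\sum_{j<m}a_jy_j .$$
This has the form $dy/d\tau=\varepsilon B(\tau,\lambda,\theta)y$, where $B$ does not depend on $\varepsilon$.

The mean of $e^{x\cos\tau}\cos r\tau$ is the modified Bessel function $I_r(x)=\frac{(x/2)^r}{r!}(1+O(x^2))$, and $I_0$ is even. Let $\bar B$ be the mean of $B$. For $j<m$, the coefficient of $\sigma^{j-1}$ in $\det(\sigma I-\bar B)$ is
$$\bar p_j(\lambda)=\lambda I_0(\beta\lambda)\sum_r\theta_{jr}\,r!\Big(\frac2\beta\Big)^rI_r(\beta\lambda)=\sum_{r=0}^{N-1}\theta_{jr}\lambda^{r+1}u_r(\beta\lambda),$$
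where each $u_r$ is entire and $u_r(0)=1$.

The linear map from $\theta$ to the Taylor coefficients of orders $1,\dots,N$ of $\bar p_1,\dots,\bar p_{m-1}$ is triangular with unit diagonal. It tends to the identity as $\beta\to0$. Let $\theta^0$ be the unique choice for which these coefficients equal those of $\pi_1,\dots,\pi_{m-1}$. As $\beta\to0$, we have $\bar p_j\to\pi_j$, $I_0(\beta\lambda)\to1$, and $e^{\beta\lambda\cos\tau}\to1$, uniformly on $|\lambda|\le R$. Fix $\beta$ so that these errors are as small as required below.

*Exact matching.* Let $\Psi(\tau)$ be the fundamental matrix of $dy/d\tau=\varepsilon By$ with $\Psi(0)=I$. It is entire in $(\varepsilon,\lambda,\theta)$, and $\Psi(2\pi)=I+2\pi\varepsilon\bar B+O(\varepsilon^2)$. Using the power series of the logarithm, define
$$G=\frac1{2\pi\varepsilon}\log\Psi(2\pi).$$
This matrix is holomorphic for small $\varepsilon$, $|\lambda|\le R$, and $\theta$ near $\theta^0$. It is real for real arguments, and it equals $\bar B$ at $\varepsilon=0$.

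Let $p_j$ be the coefficient of $\sigma^{j-1}$ in $\det(\sigma I-G)$. Liouville's formula gives $p_m=\alpha\lambda$. At $\lambda=0$ we have $G=J$, so $p_j(0)=0$.

Consider the equations stating that $p_j$ and $\pi_j$ have the same Taylor coefficients of orders $1,\dots,N$, for all $j<m$. They hold at $(\varepsilon,\theta)=(0,\theta^0)$, where their Jacobian in $\theta$ is the triangular matrix above. The implicit function theorem gives a real solution $\theta(\varepsilon)$ that tends to $\theta^0$ as $\varepsilon\to0$. Along this solution, $p_j$ tends uniformly to the function $\bar p_j$ at $\theta^0$.

We can thus arrange that $T<\delta$ and $|p_j-\pi_j|\le\delta R^N$ on $|\lambda|\le R$. The function $(p_j-\pi_j)/\lambda^N$ is holomorphic, so the maximum principle gives $|p_j-\pi_j|\le\delta|\lambda|^N$.

*The change of variables.* Let $O$ be the matrix with rows $e_1^T,e_1^TG,\dots,e_1^TG^{m-1}$. By the Cayley–Hamilton theorem, $OG=FO$. At $\varepsilon=0$, we have $O=\operatorname{diag}(1,\dots,1,I_0(\beta\lambda))$. Define
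$$Z=\operatorname{diag}(1,\dots,1,e^{-\beta\lambda\cos\tau})\cdot\Psi(\tau)e^{-\varepsilon\tau G}\cdot O^{-1}.$$
The middle factor is $2\pi$-periodic in $\tau$ and equals $I+O(\varepsilon)$. So $Z$ is periodic and gives the stated factorization of $\Phi$. Finally, $\|Z-I\|\le\delta$ when $\beta$, and then $\varepsilon$, are small enough. ∎

### B. Proof of Lemma 2

For a solution $\xi$ of the companion system, put $y_j=U_{j-1}(d/dt)\xi_1$. This change of variables is lower triangular with unit diagonal and is polynomial in $\lambda$. It preserves the input vector $e_m$ and the output vector $e_1^T$, and it transforms $F_0$ into
$$F_1=J-\lambda J^T-\lambda e_me_m^T .$$
The matrix $X=\frac12\operatorname{diag}(\lambda^{-m},\dots,\lambda^{-1})$ solves $F_1X+XF_1^T+e_me_m^T=0$. For $\lambda>0$, it is positive definite and $(F_1,e_m)$ is controllable, so $F_1$ is Hurwitz. The stated entry of $\mathcal L_0^{-1}$ is $X_{11}=\frac12\lambda^{-m}$.

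Suppose $\mathcal L_0(\lambda)$ is singular for a complex $\lambda\ne0$. Then $U_m+\lambda U_{m-1}$ vanishes at some $\sigma$ and at $-\sigma$. Since $U_j$ has the parity of $j$, we get $U_m(\sigma)=U_{m-1}(\sigma)=0$. The recurrence then gives $U_0=0$, a contradiction. Hence the rational matrix $\mathcal L_0^{-1}$ has no finite pole other than $\lambda=0$.

It remains to bound the order of this pole. For $\lambda>0$, scaling $y_j$ by $\lambda^{-j/2}$ transforms $F_1$ into
$$\sqrt\lambda\,\big(J-J^T-\sqrt\lambda\,e_me_m^T\big).$$
The matrix $J-J^T$ is skew-symmetric and tridiagonal with nonzero off-diagonal entries. Each of its unit eigenvectors $u$ therefore has $u_m\ne0$, and its eigenvalues are simple and imaginary. The last term in the parentheses moves the eigenvalue belonging to $u$ by $-\sqrt\lambda\,|u_m|^2+O(\lambda)$, and the eigenvector basis stays well conditioned.

For small $\lambda>0$, it follows that $\|e^{tF_0}\|\le C\lambda^{-(m-1)/2}e^{-c\lambda t}$. Hence
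$$\|\mathcal L_0^{-1}\|\le\int_0^\infty\|e^{tF_0}\|^2dt\le C\lambda^{-m},$$
and the pole has order at most $m$. ∎

### C. Proof of Lemma 3

By Lemma 1, $g(t,s,\lambda)g(t,s,\lambda')=u(t)^Te^{-(t-s)\mathcal L}v(s)$, where
$$u(t)=Z(t,\lambda)^Te_1\otimes Z(t,\lambda')^Te_1,\qquad v(s)=Z(s,\lambda)^{-1}e_m\otimes Z(s,\lambda')^{-1}e_m .$$
Expand $u$ and $v$ in Fourier series with frequency $\omega=2\pi/T$. Averaging over $s$ and integrating over $t-s$ gives
$$h=\sum_{l\in\mathbb Z}\hat u_l^T(\mathcal L-il\omega I)^{-1}\hat v_{-l}.$$
We have $\hat u_0=e_1\otimes e_1+o(1)$ and $\hat v_0=e_m\otimes e_m+o(1)$.

The matrix $\mathcal L$ is bounded on $|\lambda|,|\lambda'|\le R$ uniformly in $\delta$, while $\omega>2\pi/\delta$. For $l\ne0$, the inverse is therefore holomorphic on this whole set, with norm at most $2/\omega$. By Parseval's identity, the terms with $l\ne0$ sum to $O(T)$. For real arguments they occur in conjugate pairs, so their sum is $o(1)$. ∎

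### D. Proof of Lemma 4

#### 1) A Product Formula

For a solution of $\dot\xi=F\xi$, put $y_1=\xi_1$ and $y_{j+1}=\dot y_j+\varphi_jy_j$. This change of variables is lower triangular with unit diagonal. Its entries are holomorphic and bounded uniformly in $\delta$, and it transforms $F$ into $J-\operatorname{diag}(\varphi_j)$. It preserves $e_m$ and $e_1^T$, so the formula of Lemma 3 holds in the new coordinates.

In these coordinates, $\mathcal L$ is a diagonal matrix minus $J\otimes I+I\otimes J$. Define
$$q_{ij}=\frac1{\varphi_i(\lambda)+\varphi_j(\lambda')},$$
which is holomorphic for $|z|,|z'|<1$. Consider lattice paths in $\{1,\dots,m\}^2$ whose steps increase one coordinate by one. Each entry of $\mathcal L^{-1}$ is a sum, over the paths from its row index to its column index, of the product of the $q_{ij}$ along the path.

Every such path is part of a path from $(1,1)$ to $(m,m)$, and each $1/q_{ij}$ is holomorphic and bounded on $|\lambda|,|\lambda'|\le R$. Every error term in Lemma 3 is therefore $o(1)$ times the product along a full path. Thus
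$$h=\sum_\Gamma(1+E_\Gamma)\prod_{(i,j)\in\Gamma}q_{ij},\qquad E_\Gamma=o(1), \tag{13}$$
where $\Gamma$ ranges over the paths from $(1,1)$ to $(m,m)$. Each has $2m-1\geq3$ vertices. We attach the factor $1+E_\Gamma$ to the last factor $q_{mm}$.

#### 2) Proof That the Coefficients Are Non-negative

It suffices to show that $(1+E)q_{ij}$ has non-negative Taylor coefficients in $(z,z')$ whenever $E=o(1)$. By (6),
$$(1+E)q_{ij}=\frac1{d(i+j)}\cdot\frac{1+E}{1-\ell+E'},\qquad \ell=\frac{iz+jz'}{i+j},\quad E'=o(1).$$
For a power series, let $\|E\|_*=\sum|E_{ll'}|(2m+2)^{l+l'}$. By the choice of $R$, the functions $E$ and $E'$ are small on $|z|,|z'|\le4m+4$. Cauchy's estimates then give $\|E\|_*,\|E'\|_*\le\frac12$ for small $\delta$.

Let $A=(1-\ell/2)^{-1}$. This series has non-negative coefficients and satisfies $A=1+\ell A/2$. Both coefficients of $\ell$ are at least $1/(m+1)$. Hence $zA$ and $z'A$ are bounded by $(2m+2)A$, coefficient by coefficient. By iteration, the coefficients of $EA$ are bounded in absolute value by those of $\|E\|_*A$, and likewise for $E'$.

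It follows that $A(1+E)$ and $A(1-E')$ have non-negative coefficients. Since $A(1-\ell)=2-A$,
$$\frac{1+E}{1-\ell+E'}=\frac{A(1+E)}{2-A(1-E')}=A(1+E)\sum_{r\ge0}2^{-r-1}\big(A(1-E')\big)^r .$$
The series converges near the origin, because the constant term of $A(1-E')$ is at most $3/2$. All of its terms have non-negative coefficients.

#### 3) Proof of the Upper Bound

Regard the coefficients of $(1+E)q_{ij}$ as an array with rows $l$ and columns $l'$. Fix $z\in(0,1)$ and let $z'\uparrow1$. By monotone convergence, the row sums are the Taylor coefficients of $(1+E|_{\lambda'=0})/\varphi_i(\lambda)$. By (6), this function is $u(z)/(1-z)$ with $u$ holomorphic on $|z|\le2$, so its coefficients are bounded. The row sums are therefore bounded. By symmetry, so are the column sums.

Each path in (13) begins with $(1,1),(1,2)$ or with $(1,1),(2,1)$, and the two cases are symmetric. In the first,
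$$q_{11}q_{12}=\frac{q_{11}-q_{12}}{\varphi_2(\lambda')-\varphi_1(\lambda')}.$$
By (6), the reciprocal of the denominator has bounded coefficients in $z'$. The row sum bound then shows that $q_{11}q_{12}$ has bounded coefficients.

For each of the remaining $2m-3$ factors, the coefficients with indices in $[0,l]\times[0,l']$ sum to at most $C(1+\min(l,l'))$. The coefficient of $z^lz'^{\,l'}$ in the full product is thus at most $C(1+\min(l,l'))^{2m-3}$. ∎

### E. Proof of Lemma 5

A single leader with $\kappa=\lambda$ shows that U-scalable gains make (2) stable for all $\lambda\in(0,d]$.

D-scalable gains make (2) stable on all of $\mathbb D$. To see this, let $|z|<1$. For large $n$, we can write $z=\sum_{l=0}^{n-1}u_le^{2\pi il/n}$ with $u_l\geq0$ and $\sum_lu_l<1$. Let $P$ be the circulant matrix with first row $(u_l)$. Then $d(I-P)$ is the matrix $Q_V$ of a network of degree at most $d$, and $d(1-z)$ is one of its eigenvalues.

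We now use the Newton polygon. Write
$$\det(\sigma I+I-M)=\sigma^m+\sum_{j=1}^mb_j(\lambda)\sigma^{m-j}. \tag{14}$$
The roots are the multipliers minus one, so they have negative real parts when (2) is stable. The $b_j$ are entire and vanish at zero, and $b_m\not\equiv0$.

Let $\gamma=\min_j\operatorname{ord}(b_j)/j$, where $\operatorname{ord}$ is the order of vanishing at zero. Let $q$ be the denominator of $\gamma$ in lowest terms. Substitute $\sigma=\lambda^\gamma x$ in (14), divide by $\lambda^{\gamma m}$, and let $\lambda\to0$. The limit is a monic polynomial in $x$ that differs from $x^m$ and contains only powers $x^{m-j}$ with $q\mid j$. It has a nonzero root, and its set of roots is invariant under multiplication by $e^{2\pi i/q}$.

Stability for small $\lambda$ on the ray $\arg\lambda=\vartheta$ implies that
$$\operatorname{Re}(e^{i\gamma\vartheta}x)\le0\quad\text{for every root }x. \tag{15}$$
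For $\vartheta=0$, this forces $q\le2$, so $\gamma\geq1/2$. The roots of (14) are $O(|\lambda|^\gamma)$, which proves the first claim.

For D-scalable gains, (15) holds for all $|\vartheta|<\pi/2$. If $q=2$, then $e^{i\gamma\vartheta}x$ is imaginary for all these $\vartheta$, which is impossible for $x\ne0$. So $q=1$, and $\operatorname{ord}(b_j)\geq j$ for all $j$. Hence, for some complex numbers $c_j$,
$$\chi(1-\sigma,\lambda)=\sigma^m+\sum_jb_j(\lambda)(1-\sigma)^j\sigma^{m-j}=\prod_j(\sigma+c_j\lambda)+O\big((|\sigma|+|\lambda|)^{m+1}\big).$$
The roots of (14), divided by $\lambda$, tend to the numbers $-c_j$. Thus $\operatorname{Re}(c_je^{i\vartheta})\ge0$ for all $|\vartheta|<\pi/2$, so each $c_j$ is real and non-negative.

Finally, on $\mathbb D$ the function $b_m=\det(I-M)$ is a product of $m$ numbers with positive real part. The sum of their principal arguments is a continuous argument of $b_m$, with values in $(-m\pi/2,m\pi/2)$. Along the arc of $|\lambda|=r$ in $\mathbb D$, this argument changes by an amount that tends to $\pi\operatorname{ord}(b_m)$ as $r\to0$. So $\operatorname{ord}(b_m)\le m$, and no $c_j$ is zero. ∎

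### F. Proof of Lemma 6

Put $z=1-\lambda/d'$, $\chi_0=\prod_j(\sigma+c_j\lambda)$, and
$$E=\frac{\nu(1-\sigma,\lambda)}{\chi(1-\sigma,\lambda)}-\frac{T^{m-1}}{\chi_0}.$$
Choose $b\in(0,\frac12]$ with $4bd'\max_jc_j\le1$. On the disk $|z|\le1+2b\sigma$ we have $\operatorname{Re}(c_j\lambda)\ge-\sigma/2$, and so $|\chi_0|\geq c(\sigma+|\lambda|)^m$. We claim that, for small $\sigma$, the function $E$ is holomorphic on this disk and
$$|E|\le C(\sigma+|\lambda|)^{1-m}. \tag{16}$$

For $|\lambda|$ below a small constant $\lambda_0$, Lemma 5 gives $\chi=\chi_0(1+O(\sigma+|\lambda|))$, and (9) gives $\nu=T^{m-1}+O(\sigma+|\lambda|)$. This proves the claim there.

Since $d'<d$, the set $\{|z|\le1,\ |\lambda|\geq\lambda_0\}$ is a compact subset of $\mathbb D$, so $\chi(1,\lambda)\neq0$ on it. By continuity, $\chi(1-\sigma,\lambda)$ is bounded away from zero on $\{|z|\le1+2b\sigma,\ |\lambda|\geq\lambda_0\}$ for small $\sigma$. There $E$ is bounded, which completes the proof of (16).

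To estimate the Taylor coefficient $E_l$, apply Cauchy's formula on the circle $|z|=1+2b\sigma$ if $\sigma(l+1)\geq1$, and on the circle $|z|=1-1/(2l+2)$ otherwise. On either circle, with $\vartheta=\arg z\in[-\pi,\pi]$,
$$|z|^{-l}\le Ce^{-b\sigma(l+1)},\qquad |\lambda|\geq c\Big(\frac1{l+1}+|\vartheta|\Big).$$
Since $m\geq2$, (16) gives $|E|\le C(l+1)^{m-3/2}|\vartheta|^{-1/2}$. Integrating over $\vartheta$ yields the stated bound. ∎
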